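\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\underline{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Asynchronous Distributed Averaging under I.I.D.\ Random Delays:\\
The Mean-Square Limit Is Deterministic\\ Exactly When the Mean Delay Is Infinite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether asynchronous distributed averaging can be exact without a correction protocol. The weight matrix is irreducible and doubly stochastic with positive diagonal, the link delays are i.i.d.\ and non-constant, and a delay that reaches before time zero returns the initial value. For non-constant initial values, the states are shown to have a deterministic mean-square limit if and only if the mean delay is infinite. In that case the states almost surely fail to converge, but their running averages converge almost surely. If, in addition, the diagonal weights are equal, the limit is the exact average, and for a delay tail of order $k^{-\beta}$, $0<\beta<1$, the mean-square error has order $k^{-\min(\beta,1-\beta)}$, with an extra factor $\log k$ at $\beta=1/2$. With equal diagonal weights, the order $k^{-1/2}(\log k)^{\theta}$ is achieved by some delay distribution if and only if $\theta>1/2$. For a finite mean delay and symmetric weights whose positive entries are bounded below, the variance of the limit is determined up to constants independent of the size and topology of the network.
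\end{abstract}

\noindent\textit{Key words:} Distributed averaging; Asynchronous communication; Heavy-tailed delays; Mean-square error; Renewal sequences.

\section{Introduction}
Let $n$ nodes of a connected network hold the values $x(0)=[x_1(0),\ldots,x_n(0)]^T$. Each node repeatedly replaces its value by a weighted mean of its own value and those of its neighbors, with weights from a doubly stochastic matrix $A=[a_{ij}]$ with positive diagonal. Without delays, every value tends to $\bar x:=\frac1n\one^Tx(0)$. With bounded delays the nodes still agree \cite{BT}, but on a number $x^\star$ that depends on the delays. Exactness is usually restored by exchanging additional variables \cite{Mehyar,HC,TR}.

Lee \cite{Lee} studied the uncorrected iteration under bounded i.i.d.\ delays with mean $c$. There, $\E[x^\star]$ is found to be the mean of the initial values with weights proportional to $1+c(1-a_{ii})$. The bias can thus be bounded through the diagonal of $A$, and it vanishes when the diagonal is constant, although individual runs still miss $\bar x$. A notable feature of this bound is that it stays finite as $c\to\infty$. This leads to the question considered here: what does the iteration do when $c=\infty$, and is there a distribution of random delays under which it is exact, and not only unbiased?

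Earlier results on the consensus value do not cover this case. The value is known for deterministic distributed delays on a bounded interval \cite{Atay}. For finite-dimensional random updates, the variance can be written through the first two moments of the update matrix \cite{TJ}. Frasca and Hendrickx \cite{FH} gave bounds of order $1/n$ on the variance for delay-free updates that preserve the average in expectation. Elboim, Peres and Peretz \cite[Corollary 2.4]{EPP} bounded it from both sides by the Dirichlet energy of $x(0)$, for delay-free reversible updates driven by Poisson clocks. Heavy-tailed look-back times have been studied in urn and seed-bank models \cite{HS,BGKS,GHO}, where types are copied and not averaged. The threshold $1/2$ for collisions of two renewal processes, and the idea that an infinite reservoir of old values fixes the mean, both appear in that literature.

In this work, the question is answered for every non-constant delay distribution. A finite mean delay always leaves a random limit (Theorem~\ref{thm:finite}). An infinite mean delay always gives a deterministic mean-square limit, which is $\bar x$ when the diagonal is constant (Theorem~\ref{thm:infinite}). For a constant diagonal, the speed of this convergence is then bounded for every distribution of infinite mean (Theorem~\ref{thm:rate}). Among power tails the best index is $1/2$, and no distribution reaches a mean-square error $O(\sqrt{\log k/k})$ (Corollary~\ref{cor:rate}). Finally, for a finite mean and symmetric weights with positive entries bounded below, the variance of $x^\star$ is found up to constants that do not depend on the network (Theorem~\ref{thm:sym}). It has the Dirichlet form of \cite{EPP} when the delay has a finite second moment, and a fractional form for tail indices between one and two.

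\section{Preliminaries}
\noindent\textbf{Notation:}
The vector of ones is $\one$, the $j$th unit vector is $e_j$, and $\lVert\cdot\rVert$ is the Euclidean norm or its induced matrix norm. Squares and inequalities of vectors are entrywise. For sequences of numbers, vectors or matrices, $(X*Y)(k):=\sum_{t=0}^kX(t)Y(k-t)$. The $p$-fold convolution is $X^{*p}$, where $X^{*0}$ is the identity at time zero and vanishes afterwards. The relation $f\lesssim h$ means $f\le Ch$, and $f\asymp h$ means $f\lesssim h\lesssim f$. Unless stated otherwise, $C$ may depend on $A$, $x(0)$ and the delay distribution, but not on time.

The update model is that of \cite{Lee}, with the bound on the delays removed:
\begin{equation}\label{eq:model}
x_i(k+1)=a_{ii}x_i(k)+\sum_{j\ne i}a_{ij}\,x_j\big(k-\tau_{ij}(k)\big),\qquad k\ge0 .
\end{equation}
Two assumptions are in force throughout.

\begin{assumption}\label{as:A}
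The matrix $A$ is doubly stochastic and irreducible, and $a_{ii}>0$ for all $i$. The vector $x(0)$ is deterministic and not a multiple of $\one$, and $x(k)=x(0)$ for $k<0$.
\end{assumption}

\begin{assumption}\label{as:tau}
The delays $\tau_{ij}(k)$, $i\ne j$, $k\ge0$, are independent copies of a non-constant random variable $\tau$ with values in $\{0,1,2,\ldots\}$.
\end{assumption}

The constant initial history is also implicit in the formula for $\E[x^\star]$ in \cite{Lee}. Since \eqref{eq:model} takes convex combinations, $\lVert x(k)\rVert_\infty\le\lVert x(0)\rVert_\infty$ for all $k$.

Let $D$ and $B$ be the diagonal and off-diagonal parts of $A$, and let $L:=I-A$. Both kernels of $L$, left and right, consist of the constant vectors. Further, put
\begin{gather*}
g:=B\one=B^T\one,\qquad g_i=1-a_{ii}\in(0,1),\qquad \alpha:=\max_{i\ne j}a_{ij}\le1-\min_ia_{ii}<1,\\
r_k:=\Pb(\tau\ge k),\qquad m(k):=\sum_{s=0}^kr_s,\qquad c:=\E[\tau]=\sum_{s\ge1}r_s\in(0,\infty].
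\end{gather*}
The smallest possible value of $\tau$ is $s_0$. The symbols $\E_\tau$ and $\Var_\tau$ refer to an independent copy of $\tau$, with all other variables held fixed.

Three classical facts will be used.
\begin{itemize}
\item[(F1)] If the return time to a state of an irreducible countable Markov chain has infinite mean, then all $t$-step transition probabilities tend to zero \cite[Chapter XV]{Feller}.
\item[(F2)] (Wiener's lemma.) If a power series has absolutely summable coefficients and no zero in $|z|\le1$, then its reciprocal has absolutely summable coefficients.
\item[(F3)] (Hardy's inequality.) For $f\ge0$, $\ \sum_{t=0}^k\big(\frac1{t+1}\sum_{s=0}^tf(s)\big)^2\le4\sum_{t=0}^kf(t)^2$.
\end{itemize}

\section{Average Error Analysis}
With unbounded delays, the switched system associated with \eqref{eq:model} is infinite-dimensional. Its second moments are therefore first reduced to a renewal equation in $\mathbb R^n$ whose gain is at most $\alpha$, whatever the delay distribution.

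\subsection{Second Moments of the Switched System}
For a bounded sequence $y:\mathbb Z\to\mathbb R^n$, define
\begin{align*}
\cP y(k)&:=Dy(k-1)+B\,\E_\tau y(k-1-\tau),\\
N_i[y](k)&:=\sum_{j\ne i}a_{ij}^2\Var_\tau y_j(k-1-\tau),\\
M[y](k)&:=\one^Ty(k)+\sum_{s\ge1}r_s\,g^Ty(k-s).
\end{align*}
Let $\xi(k):=x(k)-\cP x(k)$ for $k\ge1$ and $\xi(0):=0$. Given the delays used to compute $x(1),\ldots,x(k-1)$, the entries $\xi_i(k)$ are independent and centered, with variances $N_i[x](k)$. Hence all the variables $\xi_i(k)$ are uncorrelated, and
\[
\rho(k):=\E[\xi(k)^2]=\E\,N[x](k).
\]
The next lemma bounds this noise by the loss of a quadratic energy. That idea is due to \cite{FH} in the delay-free setting.

\begin{lemma}\label{lem:energy}
Let $y:\mathbb Z\to\mathbb R^n$ be bounded.
\begin{itemize}
\item[(a)] $\cP(y^2)(k)-(\cP y(k))^2\ \ge\ \alpha^{-1}N[y](k)+D\big(y(k-1)-\cP y(k)\big)^2$.
\item[(b)] If $c<\infty$, or if $y$ vanishes at negative times, then $M[y](k)-M[y](k-1)=\one^T(y(k)-\cP y(k))$.
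\item[(c)] If, in the setting of (b), $y(k)=\cP y(k)$ for all $k\ge1$, then for $k\ge0$ one has $M[y](k)=M[y](0)$ and
\[
\sum_{t>k}\one^T\Big(\alpha^{-1}N[y](t)+D\big(y(t)-y(t-1)\big)^2\Big)\le M[y^2](k).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose $j$ with probability $a_{ij}$, and read $y_i(k-1)$ if $j=i$ and $y_j(k-1-\tau)$ otherwise. The $i$th entry on the left is the variance of the value read. Decompose it by conditioning on $j$. The mean of the conditional variance is $\sum_{j\ne i}a_{ij}\Var_\tau y_j(k-1-\tau)\ge N_i[y](k)/\alpha$. The variance of the conditional mean is at least its term with $j=i$.

(b) The series converge absolutely. Subtract
\[
M[y](k-1)=\one^TDy(k-1)+\sum_{s\ge0}r_s\,g^Ty(k-1-s)
\]
from $M[y](k)=\one^Ty(k)+\sum_{s\ge0}r_{s+1}g^Ty(k-1-s)$, and use $r_s-r_{s+1}=\Pb(\tau=s)$ and $g^T=\one^TB$.

(c) Apply (b) to $y$ and to $y^2$, use (a), and sum over $t>k$.
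\end{proof}

Let $u(k):=\E[x(k)]$ be the mean trajectory, so that $u(k)=\cP u(k)$ for $k\ge1$. Put
\[
F(s):=\mathbf 1_{\{s=1\}}D+\Pb(\tau=s-1)B,\qquad G:=\sum_{p\ge0}F^{*p},
\]
and $G(t):=0$ for $t<0$. Then $G\ge0$ is the impulse response: $G(0)=I$, and $G(t)=(F*G)(t)=(G*F)(t)$ for $t\ge1$. Separating the delays that reach before time zero gives $u(k)=(F*u)(k)+r_kBx(0)$ for $k\ge1$. Consequently, for $k\ge0$,
\begin{equation}\label{eq:u}
u(k)=\big(G(k)+Y(k)B\big)x(0),\qquad Y(k):=\sum_{s=1}^kr_sG(k-s).
\end{equation}
Let $U_j(t):=\one^TG(t)e_j$, and let $K(t)$ be the nonnegative matrix whose $j$th column is $N[Ge_j](t)$. Note that $K(0)=0$.

\begin{proposition}\label{prop:moments}
For every delay distribution and all $k\ge0$, the following hold.
\begin{itemize}
\item[(i)] $x=u+G*\xi$ and $\Var x_i(k)=\sum_j(G_{ij}^2*\rho_j)(k)$.
\item[(ii)] $\rho=Z*N[u]$, where $Z:=\sum_{p\ge0}K^{*p}$. In particular, $\rho\ge N[u]$.
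\item[(iii)] $\sum_{t>k}\one^TK(t)e_j\le\alpha\,(r*U_j^2)(k)$. In particular, the column sums of $\sum_tK(t)$ are at most $\alpha$, and those of $\sum_tZ(t)$ are at most $1/(1-\alpha)$.
\item[(iv)] $1\le(r*U_j)(k)\le1/\min_ig_i$.
\item[(v)] $(G*\rho)(k)\le\frac{\alpha}{1-\alpha}\lVert x(0)\rVert_\infty^2\one$.
\end{itemize}
\end{proposition}

\begin{proof}
The sequence $x-u$ vanishes at times $k\le0$ and satisfies $x-u=F*(x-u)+\xi$. This gives (i), since the $\xi_j(l)$ are centered and uncorrelated. Each $N_i[\cdot](k)$ is a quadratic form, and $N$ commutes with time shifts. Substituting (i) into $\rho=\E N[x]$ therefore gives $\rho=N[u]+K*\rho$, and (ii) follows by iteration.

Lemma~\ref{lem:energy}(c) applies to $y=Ge_j$. It gives (iii), because $M[y^2]\le r*U_j^2$ and $(r*U_j^2)(0)=1$. It also gives $M[y](k)=1$, which implies (iv).

For (v), let $w(k):=\E[x(k)^2]$. For $k\ge1$ one has $w(k)=\E[(\cP x(k))^2]+\rho(k)$, so Lemma~\ref{lem:energy}(a) yields
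\begin{equation}\label{eq:w}
w(k)\le\cP w(k)-\tfrac{1-\alpha}{\alpha}\rho(k)-D\,\E\big[(x(k-1)-\cP x(k))^2\big].
\end{equation}
The nonnegative sequence $y:=\lVert x(0)\rVert_\infty^2\one-w$ thus satisfies $y\ge F*y+\frac{1-\alpha}\alpha\rho$ at all times $k\ge0$. Iteration gives $y\ge\frac{1-\alpha}\alpha G*\rho$.
\end{proof}

\subsection{Finite and Infinite Mean Delay}
The first theorem extends the formula for the mean in \cite{Lee} to unbounded delays, and shows that a random error always remains. Its last inequality is the counterpart for delays of the bound in \cite{FH}.

\begin{theorem}\label{thm:finite}
Suppose that $c<\infty$. Let $d:=n+c\,\one^Tg$ and $S:=\sum_{k\ge0}\one^TN[u](k)$. Then $x(k)\to x^\star\one$ almost surely and in mean square, where $\E[x^\star]=\frac1d\sum_i(1+cg_i)x_i(0)$ and
\begin{equation}\label{eq:var}
0<\frac{S}{d^2}\le\Var x^\star\le\frac{S}{(1-\alpha)d^2}\le\frac{\alpha}{1-\alpha}\cdot\frac{\lVert x(0)\rVert_\infty^2}{d}.
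\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:energy}(b) to $w$. By \eqref{eq:w} and $M[w]\ge0$, both $\sum_k\E\lVert\xi(k)\rVert^2$ and $\sum_k\E\lVert x(k-1)-\cP x(k)\rVert^2$ are finite. Almost surely, therefore, $\cP x(k)-x(k-1)\to0$ and $x(k)-x(k-1)\to0$. By dominated convergence in $\tau$, the second limit gives $\cP x(k)-Ax(k-1)\to0$, and hence $Lx(k)\to0$. Thus $x_j(k-s)-x_1(k)\to0$ for all fixed $j$ and $s$. As $\sum_sr_s<\infty$, it follows that $M[x](k)-d\,x_1(k)\to0$.

By Lemma~\ref{lem:energy}(b), $M[x](k)=M[x](0)+\sum_{l\le k}\one^T\xi(l)$ is a bounded martingale. This proves the convergence, the formula for the mean, and the identity $d^2\Var x^\star=\sum_k\one^T\rho(k)$. By Proposition~\ref{prop:moments}(ii) and (iii), this sum lies between $S$ and $S/(1-\alpha)$. Lemma~\ref{lem:energy}(c) gives $S\le\alpha M[u^2](0)\le\alpha d\lVert x(0)\rVert_\infty^2$.

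It remains to show that $S>0$. Since $u(1)=Ax(0)\ne x(0)$, some $j$ has $u_j(1)\ne x_j(0)$. The variable $u_j(s_0+1-\tau)$ equals $u_j(1)$ if $\tau=s_0$ and $x_j(0)$ otherwise, so its variance is positive. As $g_j>0$, this gives $\one^TN[u](s_0+2)>0$.
\end{proof}

The last bound in \eqref{eq:var} tends to zero as $c\to\infty$. The proof itself breaks down at $c=\infty$, where the series defining $M[x]$ no longer converges absolutely. The next theorem shows that almost sure convergence is lost as well.

\begin{theorem}\label{thm:infinite}
Suppose that $c=\infty$, and let
\[
\hat x:=\frac{\sum_i(1-a_{ii})x_i(0)}{\sum_i(1-a_{ii})}.
\]
Then
\begin{itemize}
\item[(a)] $\E\lVert x(k)-\hat x\one\rVert^2\to0$;
\item[(b)] $\frac1{k+1}\sum_{l=0}^kx(l)\to\hat x\one$ almost surely;
\item[(c)] almost surely, the sequence $x(k)$ does not converge.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: $G(t)\to0$.} Consider the Markov chain on the pairs $(j,s)$ with $r_s>0$ whose transition matrix is the mean modal matrix $\overline W$ of \cite{Lee}, now of infinite size. From $(i,0)$ it stays with probability $a_{ii}$, and moves to $(j,s)$, $j\ne i$, with probability $a_{ij}\Pb(\tau=s)$. From $(j,s+1)$ it moves to $(j,s)$. The chain is irreducible, and $G_{ij}(t)$ is its $t$-step probability from $(i,0)$ to $(j,0)$. The mean return time to $(i,0)$ is at least $g_i\E[1+\tau]=\infty$, so (F1) applies.

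\emph{Step 2: $u(k)\to\hat x\one$.} Formula \eqref{eq:u} also holds for the initial vector $\one$, and then reads
\begin{equation}\label{eq:rows}
G(k)\one+Y(k)g=\one .
\end{equation}
Hence $Y$ is bounded. Set $Y(k)=0$ for $k\le0$. For $k\ge1$, the definition of $Y$ and the recursion $G(t)=(G*F)(t)$ give, respectively,
\begin{align*}
Y(k)-Y(k-1)&=G(k-1)-\E_\tau G(k-1-\tau),\\
Y(k)&=r_kI+Y(k-1)D+\E_\tau Y(k-1-\tau)\,B .
\end{align*}
By Step 1 and dominated convergence, the first line tends to zero. Hence $Y(k)-\E_\tau Y(k-1-\tau)\to0$, and the second line gives $Y(k)L\to0$. Every limit point of $Y(k)$ therefore has constant rows, and by \eqref{eq:rows} it equals $\one\,\one^T/(\one^Tg)$. Now \eqref{eq:u} gives $u(k)\to\hat x\one$.

\emph{Step 3: proof of (a).} Step 2 and dominated convergence give $N[u](k)\to0$. Since $Z$ is summable, $\rho(k)=(Z*N[u])(k)\to0$. By Proposition~\ref{prop:moments}(i) and (v), for $k\ge t_0$,
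\[
\Var x_i(k)\le\sum_{t=0}^{t_0}\one^T\rho(k-t)+\frac{\alpha\lVert x(0)\rVert_\infty^2}{1-\alpha}\,\sup_{t>t_0}\max_jG_{ij}(t).
\]
Letting $k\to\infty$ and then $t_0\to\infty$ shows that $\Var x_i(k)\to0$.

\emph{Step 4: proof of (b).} Nonnegative sequences $f$ and $h$ satisfy
\[
\sum_{l\le k}(f*h)(l)\le\sum_{t\le k}f(t)\sum_{t\le k}h(t)\le\sum_{l\le2k}(f*h)(l).
\]
Applied to Proposition~\ref{prop:moments}(iv), this gives
\begin{equation}\label{eq:Usum}
\frac{k+1}{m(k)}\le\sum_{t=0}^kU_j(t)\lesssim\frac{k+1}{m(k)}.
\end{equation}
By Proposition~\ref{prop:moments}(v), $U_j*\rho_j$ is bounded, so the same inequalities and \eqref{eq:Usum} give $\sum_{l\le k}\rho_j(l)\lesssim m(k)$. The martingale $\Xi(k):=\sum_{l\le k}\xi(l)$ thus has $\E\lVert\Xi(k)\rVert^2\lesssim m(k)$.

Let $k_p$ be the first $k$ with $m(k)\ge2^p$. It exists because $c=\infty$, and $m(k_p)\le2^p+1$. By Doob's inequality, $\sum_p4^{-p}\max_{l\le k_p}\lVert\Xi(l)\rVert^2$ has finite mean. Hence $\max_{l\le k}\lVert\Xi(l)\rVert=o(m(k))$ almost surely. Together with \eqref{eq:Usum}, this yields
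\[
\sum_{l=0}^k\big(x(l)-u(l)\big)=(G*\Xi)(k)=o(k),
\]
and (b) follows from Step 2.

\emph{Step 5: proof of (c).} Choose $j$ with $x_j(0)\ne\hat x$, and $i\ne j$ with $a_{ij}>0$. The events
\[
\{\tau_{ij}(k)\ge k,\ \ \tau_{ih}(k)=s_0\text{ for all }h\ne i,j\},\qquad k\ge0,
\]
are independent, and their probabilities $r_k\Pb(\tau=s_0)^{n-2}$ have an infinite sum. Almost surely, infinitely many of them occur. On the event that $x(k)$ converges, its limit is almost surely $\hat x\one$ by (a). Along the times at which the above events occur, \eqref{eq:model} would then give $x_i(k+1)\to\hat x+a_{ij}(x_j(0)-\hat x)\ne\hat x$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:exact}
Under Assumptions \ref{as:A}--\ref{as:tau}, the mean-square limit of $x(k)$ is deterministic if and only if $c=\infty$. If all $a_{ii}$ are equal, the following are equivalent: $c=\infty$; $x(k)\to\bar x\one$ in mean square; the running average of every node tends to $\bar x$ almost surely.
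\end{corollary}

\begin{proof}
If $c<\infty$, the states and their running averages tend to $x^\star\one$, and $\Var x^\star>0$. If $c=\infty$, Theorem~\ref{thm:infinite} applies, and $\hat x=\bar x$ for a constant diagonal.
\end{proof}

\begin{remark}[Unequal diagonal elements]
The limit $\hat x$ does not depend on the delay distribution. If \eqref{eq:model} is run once from $x_i(0)/g_i$ and once from $1/g_i$, the ratio of the two running averages at any node tends to $\bar x$ almost surely when $c=\infty$. For this rescaling, node $i$ needs only its own diagonal element.
\end{remark}

\begin{remark}[Role of the initial history]
When $c=\infty$, the initial values are read infinitely often. These readings pull the state toward $\hat x$, and they also prevent almost sure convergence. Theorem~\ref{thm:infinite} thus concerns the independent-delay model, in which arbitrarily old values remain available. It makes no claim about buffers that discard a value once a newer one arrives.
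\end{remark}

\subsection{Rate of Convergence to the Exact Average}
In this subsection, $a_{ii}=a$ for all $i$, and $\mse(k):=\E\lVert x(k)-\bar x\one\rVert^2$. Let $T$ equal $1$ with probability $a$, and $1+\tau$ otherwise. Let $U(t)$ be the probability that a renewal process started at zero, with steps distributed as $T$, visits $t$. All row and column sums of $F(s)$ equal $\Pb(T=s)$. Hence $\lVert F(s)\rVert=\Pb(T=s)$, and $U_j=U$ for every $j$. Define
\[
\Gamma(k):=\sum_{t=0}^kU(t)^2,
\]
the expected number of common points of two independent such processes up to time $k$.

\begin{theorem}\label{thm:rate}
Suppose that $c=\infty$ and that all $a_{ii}$ are equal. Then, for all large $k$,
\begin{equation}\label{eq:rate}
\max\Big\{r_k\Gamma(k),\frac1{m(k)}\Big\}\ \lesssim\ \mse(k)\ \lesssim\ \frac{m(k)\Gamma(k)}{k}\ \lesssim\ \frac1k\sum_{l=0}^{2k}\mse(l).
\end{equation}
\end{theorem}

\begin{proof}
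After subtracting a constant from $x(0)$, assume that $\bar x=0$. Since $U(t)^2/n\le\lVert G(t)e_j\rVert^2\le U(t)^2$, Proposition~\ref{prop:moments}(i) gives
\begin{equation}\label{eq:mse}
\mse(k)\asymp\lVert u(k)\rVert^2+\big(U^2*\one^T\rho\big)(k).
\end{equation}

\emph{Step 1: the first and last inequalities.} Choose $j$ with $x_j(0)\ne0$. Considering the events $\tau=s_0$ and $\tau\ge l$ gives, for $l>s_0$,
\[
\Var_\tau u_j(l-1-\tau)\ge\Pb(\tau=s_0)\,r_l\,\big(x_j(0)-u_j(l-1-s_0)\big)^2 .
\]
As $u(k)\to0$ and $\rho\ge N[u]$, there is an $l_0$ such that $\one^T\rho(l)\gtrsim r_l$ for $l\ge l_0$. Thus
\begin{equation}\label{eq:low}
\mse(k)\gtrsim\sum_{l=l_0}^kr_l\,U(k-l)^2 .
\end{equation}
The sum is at least $r_k\Gamma(k-l_0)\ge r_k\Gamma(k)/(1+l_0)$, because $U\le1=U(0)$. Next, $r*U\ge1$ and $U(t)\to0$ imply $\sum_{l=l_0}^kr_lU(k-l)\ge1/2$ for large $k$. By the Cauchy--Schwarz inequality, the sum in \eqref{eq:low} is then at least $1/(4m(k))$. Finally, adding \eqref{eq:low} over all times up to $2k$ gives $\sum_{l\le2k}\mse(l)\gtrsim\Gamma(k)\sum_{l=l_0}^kr_l\gtrsim m(k)\Gamma(k)$.

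\emph{Step 2: two tools for the middle inequality.} Put $\ell(k):=m(k)/(k+1)$ and $\varepsilon(k):=\ell(k)\Gamma(k)$, so that $r_k\le\ell(k)\le\min\{1,\varepsilon(k)\}$. As $m$ and $\Gamma$ are nondecreasing,
\begin{equation}\label{eq:scale}
\ell(t)\le\frac{k+1}{t+1}\,\ell(k),\qquad\varepsilon(t)\le\frac{k+1}{t+1}\,\varepsilon(k),\qquad0\le t\le k .
\end{equation}
Write $\dot X(t):=tX(t)$. Differentiating the generating function $(I-\sum_sF(s)z^s)^{-1}$ of $G$ gives the identity
\begin{equation}\label{eq:dot}
\dot G=G*\dot F*G,\qquad\text{where}\quad\sum_{s\le k}\lVert\dot F(s)\rVert\le\E\min(T,k)\le m(k).
\end{equation}
Apply both sides to $\one$. Since $(U*U)(t)\le\Gamma(k)$ for $t\le k$ by the Cauchy--Schwarz inequality, $kU(k)\le m(k)\Gamma(k)$. Hence $U\lesssim\varepsilon$.

\emph{Step 3: the mean trajectory.} The subspace $\one^\perp$ is invariant under $B$. Let $H(t)$ be the restriction of $G(t)$ to it. Its generating function is the inverse of $(1-az)I-\E[z^{1+\tau}]B$ on $\one^\perp$. This operator is invertible for $|z|\le1$, $z\ne1$, because $|1-az|>1-a=\lVert B\rVert$. At $z=1$ it is the restriction of $L$, which is invertible as well. By (F2), applied to the determinant, $\sum_t\lVert H(t)\rVert<\infty$. Restricting \eqref{eq:dot} to $\one^\perp$ then gives $\sum_{t\le k}t\lVert H(t)\rVert\lesssim m(k)$. By \eqref{eq:u} and \eqref{eq:scale}, splitting the sum at $t=k/2$,
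\[
\lVert u(k)\rVert\lesssim\sum_{t=0}^k\lVert H(t)\rVert\,r_{k-t}\lesssim r_{\lfloor k/2\rfloor}+\frac{m(k)}{k+1}\lesssim\ell(k).
\]
Let $f:=\one^TN[u]$. Distinguishing whether $\tau\ge\lfloor k/2\rfloor$ gives
\[
f(k)\le\E_\tau\lVert u(k-1-\tau)\rVert^2\lesssim r_{\lfloor k/2\rfloor}+\ell(k)^2\lesssim\ell(k).
\]

\emph{Step 4: convolution with $U^2$.} Let $h$ be either $r$ or $f$. Then $h\lesssim\ell$, and $U*h$ is bounded by Proposition~\ref{prop:moments}(ii), (iv) and (v). Therefore $U^2*h$ is bounded, and by \eqref{eq:scale} and $U\lesssim\varepsilon$,
\begin{equation}\label{eq:conv}
(U^2*h)(k)\le\Gamma(k)\max_{k/2\le l\le k}h(l)+(U*h)(k)\max_{k/2\le t\le k}U(t)\lesssim\varepsilon(k).
\end{equation}

\emph{Step 5: the feedback of the noise.} By Proposition~\ref{prop:moments}(iii) and \eqref{eq:conv} with $h=r$, the column sums of $\sum_{t>k}K(t)$ are at most $C\varepsilon(k)$. If $t_1+\cdots+t_p>k$, then some $t_i$ exceeds $\lfloor k/p\rfloor$. The column sums of $\sum_{t>k}K^{*p}(t)$ are therefore at most
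\[
Cp\,\alpha^{p-1}\varepsilon(\lfloor k/p\rfloor)\le Cp^2\alpha^{p-1}\varepsilon(k).
\]
Summing over $p$ shows that the summable sequence $\kappa(t):=\one^TZ(t)\one$ satisfies $\sum_{t>k}\kappa(t)\lesssim\varepsilon(k)$. By Proposition~\ref{prop:moments}(ii), $\one^T\rho\le\kappa*f$. Step 4 with $h=f$ now gives
\[
\big(U^2*\one^T\rho\big)(k)\le\sum_{t=0}^k\kappa(t)\,(U^2*f)(k-t)\lesssim\varepsilon(k)\sum_{t\le k/2}\kappa(t)+\sum_{t>k/2}\kappa(t)\lesssim\varepsilon(k).
\]
Together with \eqref{eq:mse} and $\lVert u(k)\rVert^2\lesssim\ell(k)^2\le\varepsilon(k)$, this proves the middle inequality.
\end{proof}

The quantity $\Gamma$ can be compared with an explicit function of the delay tail, namely
\[
\Sigma(k):=\sum_{t=0}^km(t)^{-2}.
\]

\begin{lemma}\label{lem:gamma}
Always $\Gamma\ge\Sigma/4$. If there is an integer $\Lambda\ge2$ with $r_{\Lambda k}\le r_k/2$ for all large $k$, then $\Gamma\asymp\Sigma$.
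\end{lemma}

\begin{proof}
The first claim follows from (F3) and the left inequality in \eqref{eq:Usum}. For the second, let $k\ge1$, $\zeta:=1/k+\mathrm i\omega$ and $\chi:=\E[e^{-\zeta T}]$. Since $\sum_tU(t)e^{-\zeta t}=1/(1-\chi)$, Parseval's identity gives
\[
\Gamma(k)\lesssim\int_{-\pi}^{\pi}|1-\chi|^{-2}\,d\omega .
\]
Let $h:=\lfloor1/|\zeta|\rfloor$. It is claimed that $|1-\chi|\gtrsim\ell(h)=m(h)/(h+1)$. If $\zeta$ is bounded away from zero, this follows from $\re(1-\chi)\ge a\re(1-e^{-\zeta})$ and $\ell\le1$.

Suppose then that $|\zeta|$ is small, and put $X:=|\zeta|^2\,\E[T^2;\,T\le h]$. For $\re w\ge0$ one has $\re(1-e^{-w})\ge0$, and $\re(1-e^{-w})\gtrsim|w|^2$ if also $|w|\le1$. Hence $X\lesssim|1-\chi|$. Since $\Pb(T>s)=(1-a)r_s$ for $s\ge1$, the hypothesis gives
\[
\Pb(T>h)\le\Pb\big(\lfloor h/\Lambda\rfloor<T\le h\big)\le\Lambda^2X .
\]
By Taylor's formula, $\big|1-\chi-\zeta\,\E[T;\,T\le h]\big|\le X+2\Pb(T>h)$. These three estimates give $|\zeta|\,\E\min(T,h)\lesssim|1-\chi|$. The claim follows, because $|\zeta|\ge1/(h+1)$ and $\E\min(T,h)\ge(1-a)m(h-1)\ge(1-a)m(h)/2$.

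The function $\ell$ is nonincreasing, and $h\le\min\{k,\lfloor1/|\omega|\rfloor\}$. Consequently
\[
\Gamma(k)\lesssim1+\sum_{t=1}^k\frac1{t^2\ell(t)^2}+\frac1{k\,\ell(k)^2}\lesssim\Sigma(k)+\frac{k}{m(k)^2}\lesssim\Sigma(k).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:rate}
Suppose that all $a_{ii}$ are equal.
\begin{itemize}
\item[(a)] If $r_k\asymp k^{-\beta}$ with $0<\beta\le1$, then, as $k\to\infty$,
\[
\mse(k)\asymp
\begin{cases}
k^{-\beta},&0<\beta<1/2,\\
k^{-1/2}\log k,&\beta=1/2,\\
k^{-(1-\beta)},&1/2<\beta<1,\\
1/\log k,&\beta=1.
\end{cases}
\]
\item[(b)] There is a non-constant delay distribution with $\mse(k)=O\big(k^{-1/2}(\log k)^\theta\big)$ if and only if $\theta>1/2$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Lemma~\ref{lem:gamma} gives $\Gamma\asymp\Sigma$. If $\beta<1$, then $m(k)\asymp kr_k$, so \eqref{eq:rate} gives $\mse(k)\asymp k^{-\beta}\sum_{t=1}^kt^{2\beta-2}$. If $\beta=1$, then $m(k)\asymp\log k$ and $\Sigma(k)\asymp k/(\log k)^2$, so the upper bound on $\mse(k)$ matches the lower bound $1/m(k)$.

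(b) For $\theta>1/2$, take $r_k\asymp k^{-1/2}(\log k)^\theta$. Then $m(k)\asymp kr_k$ and $\Gamma\asymp\Sigma\asymp1$, so $\mse(k)\asymp r_k$.

Conversely, suppose that $\mse(k)=O(\sqrt{\log k/k})$ for some distribution. Then $c=\infty$ by Corollary~\ref{cor:exact}. The last inequality in \eqref{eq:rate} and $\Gamma\ge\Sigma/4$ give $m(k)\Sigma(k)\lesssim\sqrt{k\log k}$ for $k\ge2$. Hence
\[
\sum_{k\ge2}\frac1{k\log k}\lesssim\sum_{k\ge2}\frac{m(k)^{-2}}{\Sigma(k)^2}\le\sum_{k\ge2}\Big(\frac1{\Sigma(k-1)}-\frac1{\Sigma(k)}\Big)\le1,
\]
which is impossible because the series on the left diverges.
\end{proof}

\begin{remark}[Why the index $1/2$ is best]
At time $k$ an initial value is read with probability $r_k$, and such a reading creates an error of order one. A heavier tail makes these errors more frequent. It also makes the response $U$ decay faster, so that each error is forgotten sooner. For $\beta<1$, the two effects are the factors $r_k$ and $\Gamma(k)$ in \eqref{eq:rate}.
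\end{remark}

\subsection{Size of the Random Error for a Finite Mean Delay}
For a finite mean delay, the bound of order $1/n$ in \eqref{eq:var} can be far from the truth. On symmetric networks the correct order is given by the function
\[
\psi(\lambda):=\E\big[\min(\tau,\lambda\tau^2)\big],\qquad\lambda\ge0,
\]
applied to the positive semidefinite matrix $L$.

\begin{theorem}\label{thm:sym}
Suppose that $c<\infty$, that $A$ is symmetric, and that every positive entry of $A$ is at least $\delta$. Then
\[
\Var x^\star\asymp\frac1{n^2}\,x(0)^T\psi(L)\,x(0),
\]
with constants that depend only on $\delta$ and the delay distribution. Here $\psi(L)$ may be replaced by $L$ if $\E[\tau^2]<\infty$, and by $L^{\beta-1}$ if $r_k\asymp k^{-\beta}$ with $1<\beta<2$.
\end{theorem}

\begin{proof}
All constants in this proof depend only on $\delta$ and the delay distribution. Let $\Delta:=|\tau-\tau'|$ for two independent copies of the delay. Note that $\alpha\le1-\delta$, $n\le d\le(1+c)n$ and $\delta^2\le\sum_{i\ne j}a_{ij}^2\le1$ for each $j$. Writing each variance in $S$ as half a mean squared difference, \eqref{eq:var} gives
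\[
n^2\Var x^\star\asymp\E\sum_{k\in\mathbb Z}\lVert u(k)-u(k-\Delta)\rVert^2 .
\]
The increments $v(k):=u(k+1)-u(k)$ vanish for $k<0$, and satisfy $v(0)=-Lx(0)$ and $v(k)=\cP v(k)$ for $k\ge1$. They are square summable by Lemma~\ref{lem:energy}(c). Put $z:=e^{\mathrm i\omega}$, $\phi:=\E[z^{1+\tau}]$ and $R:=I-zD-\phi B$. Then $R\sum_kv(k)z^k=-Lx(0)$ for almost every $\omega$.

It is claimed that $\lVert R^{-1}\rVert\lesssim1/|\omega|$ for $0<|\omega|\le\pi$. By conjugation it suffices to take $\omega>0$. Since $c<\infty$, there is an $\omega_0\in(0,1]$ such that $\im\phi\ge0$ and $|1-\phi|\le1$ on $(0,\omega_0]$. For a complex unit vector $y$, put $p:=y^*Dy\ge\delta$ and $b:=y^*By$. By symmetry $b$ is real, and $|b|\le\sum_ig_i|y_i|^2=1-p$. Then $\lVert Ry\rVert\ge|\Theta|$ for $\Theta:=1-pz-b\phi$, and there are three cases.
\begin{itemize}
\item If $\omega>\omega_0$, then $\re\Theta\ge p(1-\cos\omega_0)$.
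\item If $\omega\le\omega_0$ and $b\ge0$, then $|\im\Theta|\ge p\sin\omega$.
\item If $\omega\le\omega_0$ and $b<0$, write $\Theta=\Theta_0+b(1-\phi)$ with $\Theta_0:=(1-p-b)+p(1-z)$. Then $|\Theta_0|\ge\max\{2|b|,\,p\sin\omega\}$, so $|\Theta|\ge|\Theta_0|/2\ge(p\sin\omega)/2$.
\end{itemize}
This proves the claim.

The matrix $R_0:=L+\mathrm i\omega I$ satisfies $\lVert R_0^{-1}\rVert\le1/|\omega|$. Also $\lVert R-R_0\rVert\lesssim|\omega|$, because $R-L=(1-z)D+(1-\phi)B$. Thus $R^{-1}R_0$ and $R_0^{-1}R$ are uniformly bounded, and $\lVert R^{-1}Lx(0)\rVert\asymp\lVert R_0^{-1}Lx(0)\rVert$. Let $x_\lambda$ be the component of $x(0)$ in the eigenspace of $L$ for the eigenvalue $\lambda$. Parseval's identity now gives
\[
n^2\Var x^\star\asymp\sum_{\lambda>0}\lVert x_\lambda\rVert^2\;\E\int_{-\pi}^{\pi}\frac{1-\cos\omega\Delta}{\omega^2}\cdot\frac{\lambda^2}{\lambda^2+\omega^2}\,d\omega .
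\]
For $|\omega|\le\pi$ and an integer $j\ne0$, the integrand at $\omega+2\pi j$ is at most $(2|j|-1)^{-2}$ times the integrand at $\omega$. The integral is therefore comparable to the integral over $\mathbb R$, which equals
\[
\pi\Big(\Delta-\frac{1-e^{-\lambda\Delta}}{\lambda}\Big)\asymp h_\lambda(\Delta),\qquad h_\lambda(t):=\min(t,\lambda t^2).
\]

It remains to compare $\E\,h_\lambda(\Delta)$ with $\psi(\lambda)=\E\,h_\lambda(\tau)$. As $h_\lambda$ is increasing and $\Delta\le\max(\tau,\tau')$, the former is at most $2\psi(\lambda)$. On the event $\tau'=s_0<\tau$ one has $\Delta\ge\tau/(s_0+1)$, and monotonicity gives $\E[h_\lambda(\tau)\mid\tau>s_0]\ge\psi(\lambda)$. This proves the reverse bound. The two special cases follow from $\psi(\lambda)\asymp\sum_{k\ge1}r_k\min(1,\lambda k)$ and the fact that the eigenvalues of $L$ lie in $[0,2]$.
\end{proof}

\section{Numerical Example}
The results are illustrated on a ring with an even number $n\ge4$ of nodes, where each node gives the weight $1/3$ to itself and to each neighbor. One half of the ring starts at $1$ and the other half at $0$, so $\bar x=0.5$. For $n=6$ this is the example with identical diagonal elements in \cite{Lee}. All values below are computed from the formulas, without simulation.

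First let $n=6$ and $\Pb(\tau=0)=\Pb(\tau=1)=1/2$. Then $d=8$ and $\one^TN[y](k)=\lVert y(k-1)-y(k-2)\rVert^2/18$. The eigenvalues of $B$ are $\pm2/3$ and, twice each, $\pm1/3$. On the eigenspace for $b$, the impulse response obeys $h(t)=(\frac13+\frac b2)h(t-1)+\frac b2h(t-2)$, which gives
\[
\sum_{t\ge0}\big(h(t)-h(t-1)\big)^2=\frac3{2+b},\qquad
\sum_{t\ge0}h(t)^2=\frac{3(2-b)}{4(\frac23-b)(2+b)}\quad\big(b\ne\tfrac23\big).
\]
The first formula shows that every column sum of $\sum_tK(t)$ is $99/1120$. The vector $x(0)-\bar x\one$ has squared norm $4/3$ on $b=1/3$ and $1/6$ on $b=-2/3$, so the second formula gives $S=2/63$. Hence
\[
\Var x^\star=\frac{S}{d^2(1-99/1120)}=\frac5{9189}.
\]
The limit is unbiased, but a standard deviation of about $0.023$ remains however long the iteration runs.

Next let $r_k=(k+1)^{-\beta}$. For $\beta\le1$, Corollary~\ref{cor:rate} applies. For $\beta>1$, Theorem~\ref{thm:sym} applies. The eigenvalues of $L$ have order $(p/n)^2$ for $1\le p\le n/2$, and the corresponding components of $x(0)$ have squared norm of order $n/p^2$ for odd $p$ and zero for even $p$. For $\beta\ge2$ it suffices to use $\lambda\lesssim\psi(\lambda)\lesssim\lambda^{3/4}$. The resulting orders are listed in Table~\ref{tab:ring}. As $\beta$ decreases from $3/2$ toward $1$, the random error decays more slowly with the network size. At $\beta=1$ it disappears in the limit $k\to\infty$ for every $n$.

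\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Tail index & Mean-square limit & Order of the error\\
\hline
$0<\beta<1/2$ & $\bar x$ & $\mse(k)\asymp k^{-\beta}$\\
$\beta=1/2$ & $\bar x$ & $\mse(k)\asymp k^{-1/2}\log k$\\
$1/2<\beta<1$ & $\bar x$ & $\mse(k)\asymp k^{\beta-1}$\\
$\beta=1$ & $\bar x$ & $\mse(k)\asymp1/\log k$\\
\hline
$1<\beta<3/2$ & random & $\Var x^\star\asymp n^{1-2\beta}$\\
$\beta=3/2$ & random & $\Var x^\star\asymp n^{-2}\log n$\\
$\beta>3/2$ & random & $\Var x^\star\asymp n^{-2}$\\
\hline
\end{tabular}
\caption{The ring under the delay tail $(k+1)^{-\beta}$. The upper block is for fixed $n$ and $k\to\infty$. The lower block describes the limit $x^\star$ as $n\to\infty$.}
\label{tab:ring}
\end{table}

\section{Conclusion}
Uncorrected asynchronous averaging was analyzed under i.i.d.\ delays with an arbitrary non-constant distribution and a constant initial history. A finite mean delay gives almost sure convergence to a random value. An infinite mean delay gives mean-square convergence to a deterministic value, which every node recovers almost surely from its running average. With identical diagonal elements this value is the exact average, and the mean-square error can be made $O(k^{-1/2}(\log k)^\theta)$ precisely when $\theta>1/2$. For a finite mean and symmetric weights with positive entries bounded below, the remaining variance was determined uniformly over networks. The constants in Theorem~\ref{thm:rate} depend on the network. Their dependence on its size, and the rate for unequal diagonal elements, are not determined here.

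\begin{thebibliography}{99}

\bibitem{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{Mehyar}
M.~Mehyar, D.~Spanos, J.~Pongsajapan, S.~H. Low, and R.~M. Murray, ``Asynchronous distributed averaging on communication networks,'' \emph{IEEE/ACM Transactions on Networking}, vol.~15, no.~3, 2007.

\bibitem{HC}
C.~N. Hadjicostis and T.~Charalambous, ``Average consensus in the presence of delays in directed graph topologies,'' \emph{IEEE Transactions on Automatic Control}, vol.~59, no.~3, 2014.

\bibitem{TR}
K.~I. Tsianos and M.~G. Rabbat, ``The impact of communication delays on distributed consensus algorithms,'' arXiv:1207.5839, 2012.

\bibitem{Lee}
K.~Lee, ``Asynchronous distributed averaging: A switched system framework for average error analysis,'' arXiv:2006.01925, 2020.

\bibitem{Atay}
F.~M. Atay, ``On the duality between consensus problems and Markov processes, with application to delay systems,'' arXiv:2512.22554, 2025.

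\bibitem{TJ}
A.~Tahbaz-Salehi and A.~Jadbabaie, ``Consensus over ergodic stationary graph processes,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, no.~1, 2010.

\bibitem{FH}
P.~Frasca and J.~M. Hendrickx, ``On the mean square error of randomized averaging algorithms,'' \emph{Automatica}, vol.~49, no.~8, 2013. arXiv:1111.4572.

\bibitem{EPP}
D.~Elboim, Y.~Peres, and R.~Peretz, ``The asynchronous DeGroot dynamics,'' arXiv:2209.05764, 2022.

\bibitem{HS}
A.~Hammond and S.~Sheffield, ``Power law P\'olya's urn and fractional Brownian motion,'' \emph{Probability Theory and Related Fields}, vol.~157, 2013.

\bibitem{BGKS}
J.~Blath, A.~Gonz\'alez Casanova, N.~Kurt, and D.~Span\`o, ``The ancestral process of long-range seed bank models,'' \emph{Journal of Applied Probability}, vol.~50, no.~3, 2013.

\bibitem{GHO}
A.~Greven, F.~den Hollander, and M.~Oomen, ``Spatial populations with seed-bank: well-posedness, duality and equilibrium,'' \emph{Electronic Journal of Probability}, vol.~27, 2022.

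\bibitem{Feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~I, 3rd ed. Wiley, 1968.

\end{thebibliography}

\end{document}
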